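\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\CONES}{\textsf{CONES}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lazy Centroids for Online Optimization with Evolving Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of a fixed strongly convex objective over feasible sets that shrink online. Sarkar and Chakrabartty obtained nonpositive regret with movement $O(\rho_d\sqrt{\log T})$, where $\rho_d$ is the competitive ratio of a nested convex-body chaser, and showed that the dependence on $T$ is optimal. We give short proofs of both statements.

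Our upper bound uses no chaser. The learner keeps a reference point until it falls outside a sublevel set, and then moves it to a weighted centroid of that set. One potential function gives movement $O(\sqrt{d\log T})$, which implies the earlier bound because $\rho_d\ge\sqrt d$. The only outside result needed is Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. Our lower bound uses one explicit sequence of polygons against all randomized algorithms.
\end{abstract}

\section{Introduction}

In convex optimization with nested evolving feasible sets (\CONES), a learner knows its objective $f$ but discovers its constraints gradually. Each round removes part of the feasible set, after which the learner must pick a point in what remains. It wants a total loss no worse than that of the final constrained minimizer, and it wants to travel as little as possible.

The main theorem of Sarkar and Chakrabartty \cite[Theorems 4.2 and 4.4]{SC} says that, for strongly convex $f$, the necessary movement over $T$ rounds has order $\sqrt{\log T}$. Their upper bound repeatedly restarts a nested convex-body chaser on sublevel sets and filters its proposals through a cumulative-loss test. The geometric work is done inside the chaser, whose construction is a substantial theorem of its own \cite{BKLLS,CLW}. We prove the bound directly.

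\paragraph{The main algorithmic idea.}
We use the center-of-gravity method, with weight $e^{-\beta f}$, on a sublevel set whose level is given by an explicit formula. The formula alone guarantees nonpositive regret. Whenever the centroid is cut off, its move is at most a constant times $\beta^{-1/2}$ times the increase of a potential, which is essentially minus the logarithm of the remaining mass.

Centroid methods usually struggle with thin sets, whose mass has no lower bound. Here we can afford to blur the set at a scale polynomially small in $t$. Returning to the true feasible set then has summable cost, and the potential has range $O(\beta V+d\log T)$, where $V$ is the increase of the optimal value. Taking $\beta$ of order $d\log T/V$ gives movement of order $\sqrt{dV\log T}$. A standard doubling trick removes the need to know $V$ and $T$.

\subsection{Results}

\paragraph{Upper bound.}
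Let $f$ be $\mu$-strongly convex and let $v_t$ be its constrained minimum on round $t$. Theorem~\ref{thm:upper} gives a deterministic algorithm whose regret is nonpositive on all prefixes and whose movement is
\[
        O\Bigl(\sqrt{d\,(v_T-v_1)\log(eT)/\mu}\Bigr).
\]
The hypotheses are those of \cite[Theorem 4.2]{SC}. The algorithm is different, and $\sqrt d$ takes the place of $\rho_d$. Every chaser has $\rho_d\ge\sqrt d$ \cite{FL}: from the origin, successive faces of $[-1,1]^d$ force $d$ unit moves, while the last face is at distance $\sqrt d$. We therefore recover the guarantee of \cite{SC} for every choice of chaser.

\paragraph{Lower bound.}
Theorem~\ref{thm:lower} shows that expected terminal regret at most $R$ forces expected movement $\Omega(\sqrt{\log(T/(R+1))})$ in the plane. This is \cite[Theorem 4.4]{SC}, with a hard sequence that no longer depends on the algorithm.

The results of \cite{SC} on objectives with linear growth and on constrained online convex optimization are independent of these two statements and are not treated here.

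\section{Related work}

\paragraph{Optimization over nested feasible sets.}
The model is due to Krishna et al.\ \cite{K}; we rely on the account of their work in \cite{SC}. Two of their ideas, both also used in \cite{SC}, appear in our upper bound: staying in objective sublevel sets, and spending the credit created when the benchmark rises. The lower-bound geometry, in which minimizers of a quadratic zigzag between two nearby lines, is also theirs. The observation that the lengths of its stages need only grow by a constant factor belongs to \cite{SC}. We keep that accounting but fix the lengths beforehand, which removes the adaptive deadlines, the induction controlling them, and the derandomization.

\paragraph{Centroids and convex-body chasing.}
Cutting through centroids goes back to Levin \cite{Lev} and Newman \cite{New}, and Argue et al.\ \cite{ABCGL} applied it to nested chasing. The closest technical precedent for our proof is Bubeck et al.\ \cite[Section 5]{BKLLS}. They take the centroid of a padded body under a strongly log-concave weight and measure progress by its mass. Our Lemma~\ref{lem:cut} is a variant of their Theorem 5.1 for densities that need not be nested. Their chaser, which is the one used in \cite{SC}, calls a second chaser in directions of small variance and attains $\rho_d=O(\sqrt{d\log(1+d)})$.

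Chen, Liang and Wang \cite{CLW} recently reached $\rho_d=O(\sqrt d)$ through a multilevel system of perturbed centers. Combining \cite{SC} with \cite{CLW} already gives the rate in Theorem~\ref{thm:upper}, so our contribution is the proof. Its new elements are a level schedule under which one potential absorbs every change of level, and a shrinking blur that makes a separate treatment of thin directions unnecessary.

\paragraph{Access used by the algorithm.}
We assume exact convex minimization and exact centroids of log-concave densities, as the algorithm of \cite{SC} does when run with the chaser of \cite{BKLLS}. We make no claim about running time.

\paragraph{Organization.}
Section~\ref{sec:setup} states the model and proves the centroid lemma. Section~\ref{sec:cones} proves the two bounds. Appendix~\ref{app:chaser}, which neither proof uses, gives a short argument for a reader who prefers to take a chaser as given.

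\section{The model and a geometric tool}
\label{sec:setup}

Norms are Euclidean, logarithms are natural, and $B(a,\rho)$ is the closed ball with center $a$ and radius $\rho$. A function $F$ is $\mu$-strongly convex if $F-\frac\mu2\|\cdot\|^2$ is convex. If $u$ minimizes such a function over a convex set, then $F(y)\ge F(u)+\frac\mu2\|y-u\|^2$ on that set.

\subsection{Nested evolving feasible sets}

The learner is given a compact convex set $X\subseteq\R^d$ and a continuous $\mu$-strongly convex function $f:X\to\R$, with $\mu>0$. Nonempty compact convex sets $X\supseteq S_1\supseteq S_2\supseteq\cdots$ arrive one at a time; they may have empty interior. Having seen $S_t$, the learner plays $x_t\in S_t$. Let $u_t$ be the unique minimizer of $f$ on $S_t$ and let $v_t:=f(u_t)$, so that $v_1\le v_2\le\cdots$. Regret and movement are
\[
        \Reg_T:=\sum_{t=1}^T f(x_t)-Tv_T,
        \qquad
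        \M_T:=\sum_{t=2}^T\|x_t-x_{t-1}\|.
\]

\subsection{Cutting off a centroid}

For a compactly supported function $p\ge0$ with $0<\int p<\infty$, write $m(p):=\int y\,p(y)\,dy\big/\int p$ for its centroid. Pr\'ekopa's theorem \cite{Pre} states that if $g(y,z)$ is log-concave, then so is $z\mapsto\int g(y,z)\,dy$.

One consequence is Gr\"unbaum's inequality \cite{Gru,LV}: if $p$ is log-concave, every closed halfspace containing $m(p)$ carries at least a $1/e$ fraction of its mass. We recall the standard argument. Let $\xi$ be a nonzero linear functional of a random point with density proportional to $p$. The function $\varphi(z):=\Pr(\xi\ge z)$ is log-concave by Pr\'ekopa's theorem, and $\varphi(\xi)$ is uniform on $[0,1]$. Jensen's inequality gives $\log\varphi(\E\xi)\ge\E\log\varphi(\xi)=-1$.

The next lemma charges the displacement of a centroid to lost mass.

\begin{lemma}[The cost of a cut]
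\label{lem:cut}
Let $q=e^{-\beta F}\mathbf 1_L$, where $\beta>0$, $F:\R^d\to\R$ is $1$-strongly convex, and $L$ is compact and convex. Let $p,p'\le q$ be log-concave functions with positive integrals. If $m(p)$ lies outside the closed support of $p'$, then
\[
        \|m(p)-m(p')\|\le\frac4{\sqrt\beta}\,\log\frac{(\int q)^2}{\int p\,\int p'}.
\]
\end{lemma}

\begin{proof}
Multiply the three functions by a constant and translate them so that $\int q=1$ and $m(q)=0$. Write $\int p=e^{-a}$ and $\int p'=e^{-b}$, where $a,b\ge0$. Some closed halfspace $H$ contains $m(p)$ and misses the support of $p'$. By Gr\"unbaum's inequality,
\[
        1\ge\int_Hp+\int_{H^c}p'\ge e^{-1-a}+e^{-b}\ge(1+1/e)\,e^{-a-b}.
\]
Hence $a+b\ge\log(1+1/e)>1/4$.

Since $q(y)e^{\beta\|y\|^2/2}$ is log-concave, Pr\'ekopa's theorem shows that
\[
        z\mapsto\int q(y)e^{\beta\|y\|^2/2}e^{-\beta\|y-z\|^2/2}\,dy
        =e^{-\beta\|z\|^2/2}\int e^{\beta\ip zy}q(y)\,dy
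\]
is log-concave. At $z=0$ it has value $1$ and gradient $0$, so it never exceeds $1$. For $z=m(p)$, Jensen's inequality and $p\le q$ now give
\[
        e^{\beta\|z\|^2}\le e^a\int e^{\beta\ip zy}p(y)\,dy\le e^{a+\beta\|z\|^2/2}.
\]
Thus $\|m(p)\|\le\sqrt{2a/\beta}$, and in the same way $\|m(p')\|\le\sqrt{2b/\beta}$. The sum of these bounds is at most $2\sqrt{(a+b)/\beta}$, which is at most $4(a+b)/\sqrt\beta$ because $a+b>1/4$.
\end{proof}

\section{CONES: optimal movement without a chaser}
\label{sec:cones}

\subsection{Strongly convex objectives}

After seeing $S_1$, replace $f$ by $2(f-v_1)/\mu$. This preserves the minimizers and the sign of the regret. In the construction and in the proof we therefore assume $\mu=2$ and $v_1=0$.

\paragraph{The level.}
On round $t$ we allow the loss to exceed $v_t$ by
\[
        w_t:=\frac{Q_t}{t^2},
        \qquad\text{where}\qquad
        Q_t:=\sum_{s<t}s^2(v_{s+1}-v_s).
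\]
The reason is that a rise of the optimum after round $s$ earns $s(v_{s+1}-v_s)$ in credit, and $w_t$ spreads this credit over the later rounds. Directly from the definition,
\begin{equation}
\label{eq:Q}
        v_t\le Q_t\le t^2v_t,
        \qquad
        v_t-v_s\le\frac{Q_t-Q_s}{s^2}\quad(s\le t).
\end{equation}

\paragraph{The sublevel sets.}
We blur the constraint with a Moreau envelope \cite{Mor}. For $y\in\R^d$, put
\[
        F_t(y):=\min_{x\in S_t}\bigl\{f(x)+t^4\|x-y\|^2\bigr\},
        \qquad
        K_t:=\{y:F_t(y)\le v_t+w_t\}.
\]
Then $F_1\le F_2\le\cdots$ and $\min F_t=F_t(u_t)=v_t$. Each $F_t$ is $1$-strongly convex, because $F_t(y)-\frac12\|y\|^2$ is the minimum over $x\in S_t$ of the jointly convex function
\[
        \bigl(f(x)-\|x\|^2\bigr)+2\|x-y/2\|^2+(t^4-1)\|x-y\|^2.
\]
Consequently $\frac12\|y-u_1\|^2\le F_1(y)\le F_t(y)\le v_t+t^4\|y-u_t\|^2$. As $v_t/t^2\le w_t\le v_t$, this yields
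\begin{equation}
\label{eq:balls}
        B\bigl(u_t,\sqrt{v_t}/t^3\bigr)\subseteq K_t\subseteq B\bigl(u_1,2\sqrt{v_t}\bigr).
\end{equation}

Algorithm~\ref{alg:lazy} maintains a point $y_t\in K_t$. Its phases serve only to tune $\beta$. As long as $v_t=0$, we have $K_t=\{u_1\}$ and the point stays put. The first round with $v_t>0$ opens a phase, and from then on $K_t$ has positive volume. Hence every centroid the algorithm asks for is defined.

\begin{algorithm}[ht]
\caption{Lazy centroids for strongly convex \CONES}
\label{alg:lazy}
\begin{algorithmic}[1]
\State Set $r\gets1$ and $y_1\gets u_1$, and play $x_1\gets u_1$.
\For{$t=2,3,\ldots$}
  \State If $v_t\log t>2v_r\log r$, open a phase: set $r\gets t$ and $\beta\gets(d\log r)/v_r$.
  \State If $y_{t-1}\in K_t$, set $y_t\gets y_{t-1}$. Otherwise \emph{jump} to $y_t\gets m(e^{-\beta F_t}\mathbf 1_{K_t})$.
  \State Play $x_t\gets\argmin_{x\in S_t}\{f(x)+t^4\|x-y_t\|^2\}$.
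\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:upper}
There is a universal constant $C$ such that, for every continuous $\mu$-strongly convex $f$ and every $T\ge1$, Algorithm~\ref{alg:lazy} satisfies $\Reg_T\le0$ and
\[
        \M_T\le C\sqrt{\frac{d\,(v_T-v_1)\log(eT)}{\mu}}.
\]
If $f$ is $G$-Lipschitz and $X$ has diameter at most $D$, then $\M_T\le C\sqrt{dGD\log(eT)/\mu}$, and starting from a prescribed $x_0\in X$ costs at most $D$ more.
\end{theorem}

\begin{proof}
Since $y_t\in K_t$, we have $f(x_t)+t^4\|x_t-y_t\|^2\le v_t+w_t$. Also $f(x_t)\ge v_t$, so
\begin{equation}
\label{eq:play}
        f(x_t)\le v_t+w_t,
        \qquad
        \|x_t-y_t\|\le\sqrt{v_t}/t^2.
\end{equation}

\paragraph{Regret.}
Using $\sum_{t>s}t^{-2}\le1/s$,
\[
        \sum_{t\le T}w_t\le\sum_{s<T}s(v_{s+1}-v_s)=Tv_T-\sum_{t\le T}v_t.
\]
With \eqref{eq:play}, this gives $\Reg_T\le0$.

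\paragraph{One jump.}
Fix a phase, with first round $r\ge2$ and parameter $\beta$. For its rounds $t$, define
\[
        p_t:=e^{-\beta F_t}\mathbf 1_{K_t},
        \qquad
        Z_t:=\int p_t,
        \qquad
        \Psi_t:=4d\log Q_t-\log Z_t.
\]
Let $s<t$ be consecutive jump times in this phase, so that $m(p_s)=y_{t-1}\notin K_t$. Put $\lambda:=(Q_t/Q_s)^2\ge1$. By \eqref{eq:Q} and the inequality $2z-1\le z^2$,
\[
        v_t+w_t\le v_s+\frac{2Q_t-Q_s}{s^2}\le v_s+\lambda w_s.
\]
Since $F_s\le F_t$, the function $q:=e^{-\beta F_s}\mathbf 1_{\{F_s\le v_s+\lambda w_s\}}$ dominates both $p_s$ and $p_t$. For $y':=u_s+(y-u_s)/\lambda$, convexity gives $0\le F_s(y')-v_s\le(F_s(y)-v_s)/\lambda$. Hence $q(y)\le p_s(y')$, and integration gives $\int q\le\lambda^dZ_s$. By Lemma~\ref{lem:cut},
\begin{equation}
\label{eq:jump}
        \|y_t-y_s\|\le\frac4{\sqrt\beta}\log\frac{\lambda^{2d}Z_s}{Z_t}
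        =\frac4{\sqrt\beta}\,(\Psi_t-\Psi_s).
\end{equation}

\paragraph{Summing the jumps.}
Now let $s\le t$ be the first and last jump times of the phase, if it has any. From $v_t\log t\le2v_r\log r$ we get $v_t\le2v_r$ and $t\le r^2$. Thus $Q_t/Q_s\le2t^2\le r^5$ by \eqref{eq:Q}. Because $F_s\ge0$ everywhere and $F_t\le2v_t$ on $K_t$, the inclusions \eqref{eq:balls} give
\[
        \log(Z_s/Z_t)\le2\beta v_t+d\log(2t^3)\le11\,d\log r.
\]
So $\Psi_t-\Psi_s\le31\,d\log r$. The first jump has length at most $4\sqrt{2v_r}$ by \eqref{eq:balls}, and the bounds \eqref{eq:jump} for the others telescope. The total length of the jumps in the phase is therefore at most
\[
        4\sqrt{2v_r}+\frac{124\,d\log r}{\sqrt\beta}=O\bigl(\sqrt{d\,v_r\log r}\bigr).
\]
The quantity $v_r\log r$ more than doubles between phases and is at most $v_T\log T$. Hence the path $y_1,\ldots,y_T$ has length $O(\sqrt{d\,v_T\log T})$. By \eqref{eq:play}, the played path is longer by at most $2\sqrt{v_T}\sum_tt^{-2}\le4\sqrt{v_T}$.

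Undoing the normalization replaces $v_T$ by $2(v_T-v_1)/\mu$, which proves the movement bound. The last sentence of the theorem follows from $v_T-v_1\le GD$ and $\|x_1-x_0\|\le D$.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}[Lower bound under terminal regret]
\label{thm:lower}
Let $X=[-1,1]\times[1,2]$ and $f(x)=\frac12\|x\|^2$. Let $R\ge0$ and $T\ge e^{11}(R+1)$. There is a nested sequence of length $T$, depending only on $T$ and $R$, with the following property. If a randomized algorithm has $\E[\Reg_T]\le R$ on all nested sequences of length $T$, then on this sequence
\[
        \E[\M_T]\ge\frac1{10}\sqrt{\log\frac T{R+1}}.
\]
In particular, $R=O(T^\gamma)$ with fixed $\gamma<1$ forces $\E[\M_T]=\Omega(\sqrt{\log T})$.
\end{theorem}

\paragraph{Proof idea.}
Each set is shown for much longer than all earlier sets together. The learner cannot rule out that the current set is the last one, so it must come close to the current minimizer. As in \cite{K,SC}, the minimizers zigzag through $N$ steps, each of length at least $N^{-1/2}$.

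\begin{proof}
Put $N:=\lfloor\frac1{11}\log\frac T{R+1}\rfloor\ge1$ and $h:=N^{-1/2}$. For $k=0,\ldots,N$, let
\[
        a_k:=\bigl(h\cdot(k\bmod2),\,1+kh^2\bigr),
        \qquad
        A_k:=\conv\{a_k,\ldots,a_N\}\subseteq X.
\]
Then $\|a_{k+1}-a_k\|\ge h$ and $f(a_{k+1})-f(a_k)\le3h^2$. For $j>k$ we have $\ip{a_k}{a_j-a_k}\ge-h^2+(j-k)h^2\ge0$. Hence $\ip{a_k}{x-a_k}\ge0$ on $A_k$, that is,
\begin{equation}
\label{eq:gap}
        f(x)-f(a_k)\ge\tfrac12\|x-a_k\|^2\qquad(x\in A_k).
\end{equation}
For $k=0,\ldots,N$ in turn, show $A_k$ during a block $I_k$ of $n_k:=\lceil64N(R+1)\rceil\,200^k$ rounds. Show $A_N$ on any rounds left over. The blocks fit, since
\[
        \sum_kn_k\le130N(R+1)\,200^N\le(R+1)e^{11N}\le T.
\]

Fix $k$ and apply the regret guarantee to the sequence that agrees with ours through $I_k$ and then stays at $A_k$. Through $I_k$, the actions have the same distribution on both sequences. The benchmark is $f(a_k)$. By \eqref{eq:gap}, a round in an earlier block $I_j$ contributes at least $-3(k-j)h^2$ to the regret, and a round after $I_k$ contributes at least $0$. Therefore
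\[
        \frac12\sum_{t\in I_k}\E\|x_t-a_k\|^2
        \le R+3h^2n_k\sum_{i\ge1}\frac i{200^i}
        \le\frac{h^2n_k}{64}+\frac{h^2n_k}{64}.
\]
So some deterministic round $t_k\in I_k$ has $\E\|x_{t_k}-a_k\|^2\le h^2/16$, and thus $\E\|x_{t_k}-a_k\|\le h/4$. The triangle inequality gives
\[
        \E[\M_T]\ge\sum_{k=1}^N\E\|x_{t_k}-x_{t_{k-1}}\|\ge N\Bigl(h-\frac h2\Bigr)=\frac{\sqrt N}2.
\]
Since $N\ge\frac1{22}\log\frac T{R+1}$, the theorem follows.
\end{proof}

\section{Conclusion}

A competitive chaser must have a movement bound that is independent of the number of requests, and thin sets make this difficult. Strongly convex \CONES{} needs less. Its optimal rate already contains $\sqrt{\log T}$, so a potential of range $O(d\log T)$ suffices. That range pays both for blurring the sets and for moving the level, and a lazily updated centroid then attains the optimal dependence on the horizon.

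\appendix
\section{A short reduction when a chaser is given}
\label{app:chaser}

Suppose, as in \cite{SC}, that a chaser is available. Started at any point $a$, it picks a point in each of a sequence of nested nonempty compact convex sets, and it moves at most $\rho_d$ times the distance from $a$ to the last set. We keep the doubling of value scales and the Cauchy--Schwarz step of \cite{SC}. Restarting at fixed times then makes the loss test, the discarded proposals, the endpoint lemma and the analysis of reset times unnecessary. No normalization of $f$ is used here.

Play $x_1=u_1$. For $t\ge2$, let $r$ be the power of two with $r<t\le2r$. If $v_t=v_r$, play $u_r=u_t$. Otherwise choose $\ell\in\{2^j:j\in\mathbb Z\}$ with $v_t-v_r\le\ell<2(v_t-v_r)$ and play the chaser's answer to $S_t\cap\{f\le v_r+\ell\}$. Restart the chaser at $u_r$ whenever $(r,\ell)$ changes.

For $r<s\le t\le2r$ we have $f(x_s)\le2v_t-v_r$. By induction over the blocks $(r,2r]$,
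\[
        \sum_{s\le t}f(x_s)\le rv_r+(t-r)(2v_t-v_r)=tv_t-(2r-t)(v_t-v_r)\le tv_t.
\]
The requests of one run lie in $B(u_r,\sqrt{2\ell/\mu})$, so the run and a walk back to $u_r$ cost at most $(\rho_d+1)\sqrt{2\ell/\mu}$. Put $r':=\min(2r,T)$ and $\Delta_r:=v_{r'}-v_r$. Summing over the powers of two $\ell<2\Delta_r$ and adding $\|u_{r'}-u_r\|\le\sqrt{2\Delta_r/\mu}$ bounds the cost of the block by $O(\rho_d\sqrt{\Delta_r/\mu})$. There are $\lceil\log_2T\rceil$ blocks and $\sum_r\Delta_r=v_T-v_1$. By Cauchy--Schwarz, $\M_T=O\bigl(\rho_d\sqrt{(v_T-v_1)\log(eT)/\mu}\bigr)$.

\end{document}
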